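\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Convergence Proof for Sketched Adam-Type Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication limits the speed of distributed training, and sketching is one way to reduce it. The SketchedAMSGrad method of Xian, Huang and Huang sends $O(k\log d)$ numbers per worker and iteration for a model with $d$ parameters. Their main theorem gives the nonconvex rate $O(\frac{1}{\sqrt{nT}}+\frac{1}{(k/d)^2T})$ for $n$ workers with non-identical data. We give a short, self-contained proof of this theorem. After a shift, the iterates follow preconditioned SGD up to a drift of bounded total length. The drift is removed by the Lipschitz continuity of the objective, and the shift is bounded by the triangle inequality for a norm on whole trajectories. There is no summation by parts, and no recursion is unrolled. The assumptions and the step size are unchanged, and the same inequality also proves the companion theorem on parameter averaging.
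\end{abstract}

\section{Introduction}

When training data are spread over $n$ workers, the learning task is to minimize
\begin{equation}
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi\sim D_i}F_i(x;\xi),
\end{equation}
over $x\in\mathbb R^d$. The objective is smooth but need not be convex, and the distributions $D_i$ may differ.

For large $d$, exchanging full gradients is expensive. Sparsification transmits only $k$ coordinates, and error feedback stores the others for later use \cite{stich,karimireddy}. Sketched-SGD \cite{ivkin} chooses these coordinates from a linear sketch, so that the choice depends on the average over all workers.

Xian, Huang and Huang \cite{xian} combined this technique with AMSGrad \cite{reddi}, a variant of Adam \cite{adam}. Their method, SketchedAMSGrad, has a parameter averaging (PA) version and a gradient averaging (GA) version. Their main result, \cite[Theorem 2]{xian}, is a linear speedup for GA.

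\emph{Three things separate this method from SGD: momentum, stored compression error, and a preconditioner that depends on the current sample. The length of the existing proof comes from tracking their interactions inside inner products with the gradient.} We bound all three before any such inner product is formed.

This paper contributes the following.
\begin{itemize}
\item[(1)] We prove one inequality (Lemma~\ref{lem:descent}) for both averaging strategies. It uses one auxiliary sequence and estimates one inner product.
\item[(2)] We deduce both theorems of \cite{xian} from it in a few lines each. For GA we recover the dependence of the constants on $n$ and $k$, for every step size covered by the original proof.
\item[(3)] We also prove the required property of the sketch. Nothing beyond textbook inequalities is quoted.
\end{itemize}

\begin{table*}
\caption{Two Proofs of the Gradient Averaging Theorem}
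\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Ingredient & Proof in \cite{xian} & This paper\\
\midrule
Descent & two identities that produce six inner products & one inner product\\
Momentum lag & summation by parts, with a boundary term & part of the shift\\
Change of preconditioner & two separate telescoping estimates & one drift, removed by Lipschitz continuity\\
Size of the stored error & Young's inequality, unrolling, exchange of sums & triangle inequality\\
Size of the momentum & expansion into a triple sum & triangle inequality\\
Parameter averaging & a second, parallel argument & the same lemma\\
\bottomrule
\end{tabular}
\end{table*}

\section{Related Works}

We describe the closest proofs and the ideas taken from them, and then recall the sketch. Table~\ref{tab} lists the steps that become simpler.

\subsection{The Analysis of SketchedAMSGrad}
The only earlier proof of the theorem that we know is the one in \cite{xian}. It subtracts the stored error from the iterate, as in \cite{stich,karimireddy}, and treats momentum by a summation identity in the manner of Alacaoglu et al.\ \cite{alacaoglu}. We keep one of its observations and reprove it as \eqref{support}: in GA, the preconditioner changes only where the stored error vanishes.

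\subsection{COMP-AMS and Auxiliary Sequences}
Shifting the iterate by a multiple of the momentum is standard for AMSGrad, as is telescoping the changes of the preconditioner \cite{chen,zhou}. Shifts that contain both momentum and compression error appear in \cite{zheng} for SGD and in the analysis of COMP-AMS by Li, Karimi and Li \cite{compams}. The latter is the closest to ours, and our constant $K$ has a direct counterpart there. COMP-AMS is a different algorithm, whose stated rate has a term of order $n/T$. Its proof applies smoothness to the whole increment of the auxiliary sequence, so the changes of the preconditioner enter at both first and second order.

The shift itself is therefore not new. The saving comes from two choices. We remove the drift before applying smoothness, and we take norms of whole trajectories. The second is the small-gain argument of control theory, used for distributed optimization in \cite{nedic}.

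\subsection{Sketching}
A Count Sketch \cite{charikar} of $y\in\mathbb R^d$ is a table $\mathcal S(y)$ with $R$ rows and $c$ columns. In each row, every coordinate $j$ receives an independent uniform column and sign, and the signed value $y_j$ is added to that cell. For fixed random choices, $\mathcal S$ is linear. A row estimates $y_j$ by the cell of $j$ times the sign of $j$, and it estimates $\|y\|^2$ by its own squared norm \cite{ams}. Let $\hat y_j$ and $\nu$ be the medians of these estimates over the rows.

The approximate top-$k$ guarantee in \cite{xian} is quoted from \cite[Lemma 1]{ivkin}, which concerns the decoder HEAVYMIX. We use that decoder with explicit constants. It forms
\[
H=\{j:\hat y_j^2>4\nu/k\},
\]
truncates $H$ to $k$ elements if necessary, and adds uniformly chosen new indices until there are $k$. We denote the resulting set by $\mathcal U(\mathcal S(y))$. For an index set $\I$, the vector $y_\I$ equals $y$ on $\I$ and is zero on the complement $\I^c$.

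\section{Sketched Adam-Type Algorithms}

We now recall the two algorithms. Both theorems of \cite{xian} use a step size that is constant in $t$, which we call $\eta$. Fix $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, $\delta\in(0,1)$ and $1\le k\le d$. Momenta and errors start at $0$, and all entries of the second moments $v_0,\hat v_0$ equal $\epsilon$. Squares and maxima of vectors are taken entrywise.

At iteration $t$, worker $i$ draws a fresh independent sample and computes an unbiased estimate $g_t^{(i)}=\nabla F_i(x_t;\xi_t^{(i)})$ of $\nabla f_i(x_t)$. It sets
\begin{equation}\label{momentum}
m_t^{(i)}=\beta_1m_{t-1}^{(i)}+(1-\beta_1)g_t^{(i)}
\end{equation}
and forms a message $y_t^{(i)}$, specified below, from this momentum and its stored error $e_{t-1}^{(i)}$. We write $g_t,m_t,e_t,y_t$ for averages over the workers. The model is updated by
\begin{equation}
\I_t=\mathcal U(\mathcal S(y_t)),\qquad x_{t+1}=x_t-\eta\,(y_t)_{\I_t}.
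\end{equation}
The sketch uses fresh shared randomness at each iteration. The master obtains $\mathcal S(y_t)$ by linearity, and then requests the exact entries on $\I_t$.

\subsection{SketchedAMSGrad (Parameter Averaging)}
In PA, every worker has its own preconditioner:
\begin{align*}
v_t^{(i)}&=\beta_2v_{t-1}^{(i)}+(1-\beta_2)[g_t^{(i)}]^2,\\
\hat v_t^{(i)}&=\max\{\hat v_{t-1}^{(i)},v_t^{(i)}\},\quad
A_t^{(i)}=\diag(\hat v_t^{(i)})^{-1/2},\\
y_t^{(i)}&=A_t^{(i)}m_t^{(i)}+e_{t-1}^{(i)},\quad
e_t^{(i)}=(y_t^{(i)})_{\I_t^c}.
\end{align*}
The next lemma controls the part of the message that is left behind, here and in GA. Its proof follows \cite{charikar,ams,ivkin}.

\begin{lemma}\label{lem:sketch}
Let $c=32k$, and let $R\ge8\ln((d+1)/\delta)$ be odd. For every $y\in\mathbb R^d$, the set $\I=\mathcal U(\mathcal S(y))$ satisfies
\begin{equation}\label{contract}
\E\|y_{\I^c}\|^2\le q^2\|y\|^2,\qquad q=\sqrt{1-(1-\delta)k/d}.
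\end{equation}
\end{lemma}
\begin{proof}
We may assume $\|y\|=1$. In one row, the estimates of $y_j$ and of $\|y\|^2$ have mean squared errors
\[
\frac1c\sum_{l\ne j}y_l^2\le\frac1c
\quad\text{and}\quad
\frac2c\sum_{l\ne l'}y_l^2y_{l'}^2\le\frac2c .
\]
By Chebyshev's inequality, their errors exceed $(8k)^{-1/2}$ and $1/2$, respectively, with probability at most $1/4$ each. By Hoeffding's inequality, all $d+1$ medians meet these tolerances except with probability $(d+1)e^{-R/8}\le\delta$.

When they do, each $j\in H$ has $|y_j|>(2/k)^{1/2}-(8k)^{-1/2}>k^{-1/2}$. Hence $|H|<k$ and $\|y_H\|^2\ge|H|/d$. Averaged over the added indices, $\|y_{\I^c}\|^2$ then equals
\[
\frac{d-k}{d-|H|}\bigl(1-\|y_H\|^2\bigr)\le1-\frac kd .
\]
In the remaining event we use $\|y_{\I^c}\|^2\le1$.
\end{proof}

\subsection{SketchedAMSGrad (Gradient Averaging)}
In GA, the workers share one preconditioner, $A_t^{(i)}=A_t$. With $\I_0=\varnothing$ and $h_t=(g_t)_{\I_{t-1}}$,
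\begin{align*}
v_t&=\beta_2v_{t-1}+(1-\beta_2)h_t^2,\\
\hat v_t&=\max\{\hat v_{t-1},v_t\},\quad A_t=\diag(\hat v_t)^{-1/2},\\
y_t^{(i)}&=A_t(m_t^{(i)}+e_{t-1}^{(i)}),\quad
e_t^{(i)}=(m_t^{(i)}+e_{t-1}^{(i)})_{\I_t^c}.
\end{align*}
On $\I_{t-1}$ we have $e_{t-1}=0$. Off $\I_{t-1}$ we have $v_t=\beta_2v_{t-1}\le\hat v_{t-1}$, so $\hat v_t=\hat v_{t-1}$. Thus
\begin{equation}\label{support}
A_te_{t-1}=A_{t-1}e_{t-1}.
\end{equation}

\begin{remark}
This is the recursion analyzed in \cite{xian}: the error is cleared on $\I_t$, and the decoder acts on a sketch of $y_t$. Algorithm~3 of \cite{xian} is meant to produce that sketch by rescaling cells at the master, which is not exact when coordinates share a cell. Broadcasting the $k$ entries of $h_t$ lets the workers compute $A_t$ and sketch $y_t^{(i)}$ exactly, at the same order of communication.

Like the proof in \cite{xian}, ours uses the choice of $\I_t$ only through \eqref{contract}. It therefore covers every decoder with the guarantee stated in \cite[Lemmas 1 and 2]{xian}. It also covers the rescaled cells if $H$ is truncated to at most $k/2$ elements. In that case every index is selected with probability at least $k/(2d)$, which gives \eqref{contract} with $\delta=1/2$.
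\end{remark}

\section{Convergence Analysis}

The assumptions are those of \cite{xian}.

\begin{assumption}
(Lipschitz Gradient) The map $\nabla f$ is $L$-Lipschitz in the Euclidean norm.
\end{assumption}
\begin{assumption}
(Lower Bound) The value $f^*=\inf f$ is finite.
\end{assumption}
\begin{assumption}
(Bounded Gradient) For all $i$, $x$ and $\xi$, $\|\nabla F_i(x;\xi)\|_\infty\le G$.
\end{assumption}

Enlarging $G$ if necessary, we take $G\ge\sqrt\epsilon$, as is implicit in \cite{xian}. Then $\|m_t^{(i)}\|_\infty\le G$, and the diagonal entries of $A_t^{(i)}$ are nonincreasing in $t$ and lie in $[1/G,1/\sqrt\epsilon]$. Put $\Delta_f=f(x_1)-f^*$ and
\[
\kappa=\frac{\beta_1}{1-\beta_1},\quad
K=\kappa+\frac q{1-q},\quad
B=\frac{2G^3d}{(1-\beta_1)\sqrt\epsilon}.
\]

For a random sequence $w$, define the $L^2$ norm
\[
\tn w=\Bigl(\frac1T\sum_{t=1}^T\E\|w_t\|^2\Bigr)^{1/2}.
\]
If $w_0=0$, the delayed sequence $(w_{t-1})$ has norm at most $\tn w$. All sequences below are bounded for fixed $T$, so their norms are finite. Our aim is to bound
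\[
Q=\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2 .
\]

To treat both algorithms together, set
\[
u_t=\frac1n\sum_{i=1}^nA_t^{(i)}m_t^{(i)},\qquad
p_t=\frac1n\sum_{i=1}^nA_{t-1}^{(i)}g_t^{(i)},
\]
and let $r_t=e_t$ in PA and $r_t=A_te_t$ in GA. In both cases $r_t=(y_t)_{\I_t^c}$ and $y_t=u_t+r_{t-1}$; for GA the second identity is \eqref{support}. Applying \eqref{contract} conditionally on $y_t$, we obtain
\begin{align}
x_{t+1}&=x_t-\eta(u_t+r_{t-1}-r_t),\label{update}\\
\E\|r_t\|^2&\le q^2\,\E\|u_t+r_{t-1}\|^2.\label{residual}
\end{align}

\begin{lemma}\label{lem:descent}
Let Assumptions 1--3 hold and let $\eta>0$. For GA, and for PA when all $f_i$ equal $f$,
\begin{equation}\label{master}
Q\le\frac{2G\Delta_f}{\eta T}+\frac BT+GL\eta\,\tn p^2
+\frac{GL^2K^2\eta^2}{\sqrt\epsilon}\tn u^2 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{The shift.} Let $z_t=x_t-\eta(r_{t-1}+\kappa u_{t-1})$, so that $z_1=x_1$. By \eqref{residual} and the triangle inequality, $\tn r\le q(\tn u+\tn r)$. Hence
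\begin{equation}\label{gap}
\tn{x-z}\le\eta(\tn r+\kappa\tn u)\le\eta K\tn u .
\end{equation}

\emph{The drift.} By \eqref{update} and then \eqref{momentum},
\[
z_{t+1}-z_t=-\eta\,\frac{u_t-\beta_1u_{t-1}}{1-\beta_1}=-\eta p_t+\eta b_t,
\]
where
\[
b_t=\frac1{(1-\beta_1)n}\sum_{i=1}^n\bigl(A_{t-1}^{(i)}-A_t^{(i)}\bigr)m_t^{(i)} .
\]
Each diagonal entry of $A_t^{(i)}$ decreases by at most $1/\sqrt\epsilon$ in total. So on every sample path
\begin{equation}\label{drift}
\sum_{t=1}^T\|b_t\|_1\le\frac{Gd}{(1-\beta_1)\sqrt\epsilon}=\frac{B}{2G^2}.
\end{equation}

\emph{The descent.} Since $\|\nabla f\|_\infty\le G$, the function $f$ is $G$-Lipschitz for $\|\cdot\|_1$. Using this first and smoothness second,
\begin{align}
&f(z_{t+1})-\eta G\|b_t\|_1\le f(z_t-\eta p_t)\notag\\
&\qquad\le f(z_t)-\eta\langle\nabla f(z_t),p_t\rangle+\tfrac12L\eta^2\|p_t\|^2.\label{step}
\end{align}
Let $\E_t$ denote expectation given the first $t-1$ iterations, which determine $x_t$, $z_t$ and the $A_{t-1}^{(i)}$. Either all $A_{t-1}^{(i)}$ agree or all $f_i$ agree. In both cases $\E_tp_t=A\nabla f(x_t)$ with $A=\frac1n\sum_iA_{t-1}^{(i)}$. The inequality $2\langle a,Aw\rangle\ge\langle w,Aw\rangle-\langle a-w,A(a-w)\rangle$ now gives
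\[
2\,\E_t\langle\nabla f(z_t),p_t\rangle\ge
\frac{\|\nabla f(x_t)\|^2}G-\frac{L^2\|x_t-z_t\|^2}{\sqrt\epsilon}.
\]
Take expectations in \eqref{step}, sum over $t$, and multiply by $2G/(\eta T)$. With \eqref{drift} and $f(z_{T+1})\ge f^*$, this yields
\[
Q\le\frac{2G\Delta_f}{\eta T}+\frac BT+GL\eta\,\tn p^2+\frac{GL^2}{\sqrt\epsilon}\tn{x-z}^2 .
\]
Inserting \eqref{gap} proves \eqref{master}.
\end{proof}

For each algorithm, it remains to bound $\tn p$ and $\tn u$. The next two subsections are independent of each other.

\subsection{SketchedAMSGrad (PA)}

\begin{theorem}[{\cite[Theorem 1]{xian}}]\label{thm:pa}
Let Assumptions 1--3 hold with identical data, so that all $f_i$ equal $f$. Run PA with $\eta=\alpha/\sqrt{1+T}$, where $\alpha>0$. For every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le\frac{C_1}{\sqrt T}+\frac{C_2}T,
\]
where, with $M=d/(1-\beta_2)$,
\begin{align*}
C_1&=\frac{2G\Delta_f}\alpha+GL\alpha M,\\
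C_2&=\frac{2G\Delta_f}\alpha+B+\frac{G^3L\alpha d}\epsilon+\frac{GL^2K^2\alpha^2M}{\sqrt\epsilon}.
\end{align*}
\end{theorem}
\begin{proof}
Fix a worker and suppress its index. For $s\le t$ we have $\hat v_t\ge(1-\beta_2)g_s^2$, so $\|A_tg_s\|^2\le M$. As $m_t$ is a convex combination of $0,g_1,\dots,g_t$, also $\|A_tm_t\|^2\le M$. Moreover,
\[
\|A_{t-1}g_t\|^2\le M+G^2\tr(A_{t-1}^2-A_t^2).
\]
Averaging over workers and iterations gives $\tn u^2\le M$ and $\tn p^2\le M+G^2d/(\epsilon T)$. Substitute these in \eqref{master}, and use $\eta\le\alpha/\sqrt T\le\alpha$ and $1/\eta\le(1+\sqrt T)/\alpha$.
\end{proof}

\subsection{SketchedAMSGrad (GA)}

This is the main theorem. The distributions $D_i$ are arbitrary.

\begin{theorem}[{\cite[Theorem 2]{xian}}]\label{thm:ga}
Let Assumptions 1--3 hold. Run GA with $\eta=\alpha/\sqrt{1+T/n}$, where $\alpha>0$. There are constants $C_1,C_2$ independent of $T$ such that, for every $T\ge1$,
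\begin{equation}\label{rate}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le\frac{C_1}{\sqrt{nT}}+\frac{C_1+C_2}T .
\end{equation}
More precisely, whenever
\begin{equation}\label{theta}
\theta:=\frac{GL\eta}\epsilon+\frac{GL^2K^2\eta^2}{\epsilon^{3/2}}\le\frac12,
\end{equation}
one may take the following constants, which do not involve $n$:
\begin{align*}
C_1&=\frac{4G\Delta_f}\alpha+\frac{2LG^3d\alpha}\epsilon,\\
C_2&=2B+\frac{2L^2G^3dK^2\alpha^2}{\epsilon^{3/2}}.
\end{align*}
Condition \eqref{theta} holds for
\[
T\ge T_0:=n\alpha^2L^2\max\{16G^2/\epsilon^2,\ 4GK^2/\epsilon^{3/2}\},
\]
and adding $G^2dT_0$ to $C_2$ makes \eqref{rate} valid for all $T$.
\end{theorem}
\begin{proof}
By \eqref{momentum}, $\tn m\le\beta_1\tn m+(1-\beta_1)\tn g$, so $\tn m\le\tn g$. The workers sample independently, so $\tn g^2\le Q+G^2d/n$. Since $p_t=A_{t-1}g_t$ and $u_t=A_tm_t$, both $\tn p^2$ and $\tn u^2$ are at most $(Q+G^2d/n)/\epsilon$. Lemma~\ref{lem:descent} becomes
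\[
Q\le\frac{2G\Delta_f}{\eta T}+\frac BT+\theta\Bigl(Q+\frac{G^2d}n\Bigr).
\]
If $\theta\le1/2$, it follows that
\begin{equation}\label{final}
Q\le\frac{4G\Delta_f}{\eta T}+\frac{2B}T+\frac{2\theta G^2d}n .
\end{equation}
Now $\eta\le\alpha\sqrt{n/T}$ and $1/\eta\le(1+\sqrt{T/n})/\alpha$ give \eqref{rate}. For $T\ge T_0$, each term of $\theta$ is at most $1/4$. For $T<T_0$, we have $Q\le G^2d\le G^2dT_0/T$.
\end{proof}

\begin{corollary}
With the constants displayed in Theorem~\ref{thm:ga}, GA satisfies $Q\le2C_1/\sqrt{nT}$ once $T\ge\max\{T_0,\,n(1+C_2/C_1)^2\}$. The linear speedup thus begins after a number of iterations proportional to $n$.
\end{corollary}

\begin{remark}
The shorter proof loses nothing in the constants. Write $\theta=\theta_1+K^2\theta_2$, where $\theta_1=GL\eta/\epsilon$ and $\theta_2=GL^2\eta^2/\epsilon^{3/2}\le\theta_1^2$. The proof in \cite{xian} takes $T$ so large that, in our notation,
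\[
(1+2\kappa)\theta_1+\frac{\Gamma\theta_2}2\le\frac18,\qquad
\Gamma=\frac{2q^2(3-q^2)}{(1-q^2)^2}.
\]
Here $\Gamma$ is the quantity called $\gamma_1/(1-\gamma)$ there. Since $q^2/(1-q)^2\le\Gamma$ and $\kappa\theta_1\le1$, that condition implies
\[
\theta\le\theta_1+2\kappa^2\theta_1^2+2\Gamma\theta_2
\le(1+2\kappa)\theta_1+2\Gamma\theta_2\le\tfrac12 .
\]
So \eqref{theta} holds. Inserting $\theta\le(1+2\kappa)\theta_1+2\Gamma\theta_2$ in \eqref{final} gives constants no larger than those printed in \cite{xian}, apart from the factor $d$ in $2B$. That factor belongs in the original bound too, where it arises from $\|\hat v_0^{-1/2}\|_1=d/\sqrt\epsilon$.
\end{remark}

\subsection{Discussion on the Compression Rate}
Compression enters both theorems only through
\[
K=\kappa+\frac{q(1+q)}{1-q^2}\le\frac{\beta_1}{1-\beta_1}+\frac{2d}{(1-\delta)k}.
\]
The leading constants $C_1$ contain neither $k$ nor $\beta_1$, and each $C_2$ is affine in $K^2$. For fixed $\delta$, Theorem~\ref{thm:ga} therefore gives the rate $O(\frac1{\sqrt{nT}}+\frac1{(k/d)^2T})$ with a sketch of $O(k\log d)$ cells. As in \cite{xian}, this notation hides the problem constants, including $G^2d$.

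\section{Conclusion}
We have derived both convergence theorems for SketchedAMSGrad from a single descent inequality. Momentum and compression displace the iterate by at most $\eta K\tn u$ in the trajectory norm, and the changes of the preconditioner add $B/T$ to the bound. What remains is the usual descent argument for SGD.

\end{document}
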